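# A Short Analysis of Historical Regularization for Min-Max Optimization with Dual-Linear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main complexity theorem of Mehta, Diakonikolas and Harchaoui for convex-concave problems whose coupling is linear in the dual variable. The algorithm and the assumptions are theirs. The proof applies one regret inequality to both players and reads the complexity off one integral, whether or not either side is strongly convex. It also sharpens the theorem: when exactly one side is strongly convex, the bound improves by a factor of up to $\sqrt N$, where $N$ is the number of blocks.

## 1 Introduction

Min-max problems are a standard model for robustness and for constraints in optimization. In many of them, including distributionally robust learning and Lagrangian forms of convex programs, the coupling is nonlinear in the primal variable and linear in the dual one:

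$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \big[\mathcal L(x,y):=\langle y,f(x)\rangle-\psi(y)+\phi(x)\big]. \tag{1}
$$

Here $f=(f_1,\dots,f_n)$ has convex components, and $\phi,\psi$ have strong convexity moduli $\mu,\nu\ge0$.

Mehta, Diakonikolas and Harchaoui (2025), cited below as [MDH], solve (1) while evaluating only $O(1)$ of $N$ blocks of $f$ per iteration. Their central device, *historical regularization*, pulls each iterate toward a weighted table of past iterates, called anchors. Its guarantee, Theorem 2 of [MDH], is the result we reprove.

### 1.1 Technical Motivation

Two steps account for much of the original proof. First, the expected distance to the anchors is expanded as a geometric sum over the whole past. This produces a family of infinite-series conditions on the step sizes. Second, step sizes meeting those conditions are constructed separately in four cases, according to whether $\mu$ and $\nu$ vanish. In two cases the construction lowers an anchor weight from order $1/N$ to order $1/N^2$, which weakens the bound.

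Both steps can be removed. Let $h_k$ and $d_k$ be the expected divergences from a comparison point to the table and to the current iterate. They satisfy $h_k=(1-\frac1N)h_{k-1}+\frac1N d_k$. Solving for $h_k$ brings in the whole past, whereas solving for $d_k$ gives two terms, which telescope as long as the steps grow slowly. One formula for the steps then ensures slow growth in all four cases.

### 1.2 Contributions

- **One inequality for both players.** Lemma 2 handles extrapolation, anchors and strong convexity together, with no infinite series.
- **One step-size rule.** Lemma 3 replaces the four constructions and expresses the complexity as an integral.
- **A stronger conclusion.** Theorem 1 contains Theorem 2 of [MDH] and allows anchor weights $1/(2N)$ in every case.

### 1.3 Related Work

The closest work is [MDH], which builds on Mehta et al. (2024). We retain their use of the three-point inequality (Chen and Teboulle, 1993) and their Lipschitz estimate of the sampling error.

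Regularizing toward a snapshot appears in Allen-Zhu (2017). Potentials containing a term for a randomly refreshed snapshot appear in Kovalev et al. (2020) and in Alacaoglu and Malitsky (2022), whose Lemma 2.2 is the Euclidean, constant-step ancestor of our telescoping. Eliminating $d_k$ is standard for randomized dual coordinate updates (Zhang and Xiao, 2017; Chambolle et al., 2018), and [MDH] use it for that purpose. Here it is applied to the anchors, with growing weights.

Adding two regret bounds whose negative terms cancel the prediction errors follows Rakhlin and Sridharan (2013) and Syrgkanis et al. (2015). For optimistic mirror descent with one proximal step, see Joulani et al. (2017). Treating the comparison point as a final iterate is also a familiar device in online learning.

Comparing a recursion with an integral is classical, and Tran-Dinh (2021) treats several convexity regimes together for a different method. The recent variance-reduced methods of Gharehmohammadlou and Boob (2026) and Nguyen et al. (2026) also use stored points, but their algorithms and assumptions differ from those considered here.

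### 1.4 Organization

Section 2 gives the setting and Section 3 the two main lemmas. Section 4 states and proves the main theorem. Section 5, which that proof does not need, applies the lemmas to the other four algorithms of [MDH]. Section 6 compares the two analyses.

## 2 Preliminaries

The sets $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y\subseteq\mathbb R^n$ are convex. The space $\mathbb R^d$ carries any norm, and $\mathbb R^n$ carries an $\ell_p$-norm with exponent in $[1,2]$. We write $\|\cdot\|$ for both and $\|\cdot\|_*$ for their duals, so that $\|\cdot\|_*\le\|\cdot\|_2\le\|\cdot\|$ on $\mathbb R^n$.

Partition $\{1,\dots,n\}$ into blocks $B_1,\dots,B_N$, and write $y_I$ for block $I$ of $y$. Let $f^I(x)$ be $f(x)$ with the coordinates outside $B_I$ set to zero, and let $g^I(x,y)=\sum_{j\in B_I}y_j\nabla f_j(x)$.

**Assumption 1.** Each $f_j$ is convex and differentiable, and $y_j\ge0$ on $\mathcal Y$ whenever $f_j$ is not affine. For all $I$, $x,x'\in\mathcal X$, $y\in\mathcal Y$ and $z\in\mathbb R^n$,

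$$
\|g^I(x,z)\|_*\le G_I\|z_I\|_2,\qquad \|g^I(x,y)-g^I(x',y)\|_*\le L_I\|x-x'\|.
$$

The triangle inequality and the mean value theorem then give, for every $y'\in\mathbb R^n$,

$$
\begin{aligned}
\|g^I(x,y)-g^I(x',y')\|_*&\le L_I\|x-x'\|+G_I\|y_I-y'_I\|_2,\\
\|f^I(x)-f^I(x')\|_2&\le G_I\|x-x'\|.
\end{aligned}\tag{2}
$$

A *generator* for a convex set $\mathcal Z$ is a proper, closed, $1$-strongly convex function $\omega$ with $\mathcal Z\subseteq\operatorname{dom}\omega$. With $\nabla\omega(z')$ denoting a subgradient, its Bregman divergence is

$$
\Delta(z,z')=\omega(z)-\omega(z')-\langle\nabla\omega(z'),z-z'\rangle\ \ge\ \tfrac12\|z-z'\|^2.
$$

**Assumption 2.** The functions $\phi-\mu\omega_{\mathcal X}$ and $\psi-\nu\omega_{\mathcal Y}$ are finite and convex on $\mathcal X$ and $\mathcal Y$, where $\omega_{\mathcal X},\omega_{\mathcal Y}$ are generators with divergences $\Delta_{\mathcal X},\Delta_{\mathcal Y}$.

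This is the relative strong convexity used in [MDH]. As they do, we assume that the proximal steps have solutions, and that these and the initial points lie in the relative interior of the generator's domain.

**Lemma 1 (three-point inequality).** Let $c>0$, let $\Psi-c\omega$ be finite and convex on $\mathcal Z$, and let $z^+\in\operatorname{ri}\operatorname{dom}\omega$ minimize $\Psi$ over $\mathcal Z$. For a suitable subgradient $\nabla\omega(z^+)$,

$$
\Psi(u)\ge\Psi(z^+)+c\,\Delta(u,z^+)\qquad\text{for all }u\in\mathcal Z.
$$

*Proof.* Subdifferentials of proper convex functions add when the relative interiors of their domains meet (Rockafellar, 1970, Theorem 23.8). They meet here, because $\mathcal Z\subseteq\operatorname{dom}\omega$ contains a point of $\operatorname{ri}\operatorname{dom}\omega$. Hence, for some $\nabla\omega(z^+)$, the vector $-c\nabla\omega(z^+)$ is a subgradient of $(\Psi-c\omega)|_{\mathcal Z}$ at $z^+$. Its subgradient inequality is the claim. ∎

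If $\omega$ is not differentiable, each iterate is stored with this subgradient. The proof of Lemma 1 in [MDH] relies on the same choice.

## 3 A General Analysis Template

Fix $u\in\mathcal X$ and $v\in\mathcal Y$. We measure accuracy by the expectation of

$$
\operatorname{Gap}^{u,v}(x,y)=\mathcal L(x,v)-\mathcal L(u,y).
$$

Fix any $\mu_0,\nu_0>0$. The step sizes are deterministic numbers $a_k>0$ for $k\ge1$, with $a_0=0$ and $A_k=a_0+\dots+a_k$. All random variables below take finitely many values.

### 3.1 A Regret Bound for One Player

We use primal notation; the dual player replaces $(\phi,\mu,\mu_0)$ by $(\psi,\nu,\nu_0)$. Put $m_k=(\mu_0+\mu A_{k-1})/2$. From a fixed $z_0\in\mathcal Z$, iterate

$$
z_k=\operatorname*{arg\,min}_{z\in\mathcal Z}\Big\{\langle a_kM_k+a_{k-1}e_{k-1},z\rangle+a_k\phi(z)+m_k\big[(1-w)\Delta(z,z_{k-1})+wH_{k-1}(z)\big]\Big\}. \tag{3}
$$

The *prediction* $M_k$ and the *correction* $e_k$ are arbitrary random vectors. The *table* $H_k$ is a random convex combination of functions $\Delta(\cdot,\hat z)$, with $H_0=\Delta(\cdot,z_0)$.

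For fixed $u\in\mathcal Z$, write $d_k=\mathbb E\Delta(u,z_k)$ and $h_k=\mathbb EH_k(u)$. All we need from the table update is the *refresh identity*

$$
d_k=Nh_k-(N-1)h_{k-1}\qquad(k\ge1). \tag{4}
$$

**Lemma 2.** Suppose that $w=0$, or that $0<w\le\frac1{2N}$, identity (4) holds, and

$$
2N\mu a_1\le\mu_0,\qquad a_{k+1}\le\big(1+\tfrac1{2N}\big)a_k\quad(k\ge1). \tag{5}
$$

Let $C_k=\mathbb E\big[wH_{k-1}(z_k)+(\tfrac12-w)\Delta(z_k,z_{k-1})\big]\ge0$. Then

$$
\sum_{k=1}^ta_k\mathbb E\big[\langle M_k+e_k,z_k-u\rangle+\phi(z_k)-\phi(u)\big]\le\mu_0\Delta(u,z_0)+\sum_{k=1}^t\Big(\frac{a_k^2}{m_k}\mathbb E\|e_k\|_*^2-m_kC_k\Big). \tag{6}
$$

*Proof.* Let $\delta_k=\mu a_k/2=m_{k+1}-m_k$ and $b_k=wm_{k+1}+\delta_k$. Lemma 1 applies to (3) with $c=m_k+\mu a_k=(1-w)m_{k+1}+b_k$ and gives

$$
\begin{aligned}
&\mathbb E\big[\langle a_kM_k+a_{k-1}e_{k-1},z_k-u\rangle+a_k(\phi(z_k)-\phi(u))\big]\\
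&\quad\le(1-w)(m_kd_{k-1}-m_{k+1}d_k)+\big[wm_kh_{k-1}-b_kd_k\big]-m_kC_k-\tfrac{m_k}2\mathbb E\Delta(z_k,z_{k-1}).
\end{aligned}\tag{7}
$$

The bracketed terms on the right sum to at most $m_1d_0$. If $w=0$, they are nonpositive. Otherwise, by (4), the $k$-th one equals

$$
c_kh_{k-1}-Nb_kh_k,\qquad\text{where } c_k=Nwm_k+(N-1)(1+w)\delta_k.
$$

Since $(N-1)(1+\frac1{2N})^2\le N$, condition (5) gives $c_{k+1}\le Nwm_{k+1}+N\delta_k=Nb_k$. The sum therefore telescopes to at most $c_1h_0$, and $c_1h_0\le(m_1/2+N\delta_1)d_0\le m_1d_0$.

Now sum (7), writing $z_{t+1}:=u$ for the rest of this proof. Because $1-w\ge\frac12$ and $2m_1=\mu_0$, the right sides total at most

$$
\mu_0d_0-\sum_{k=1}^tm_kC_k-\sum_{k=1}^t\tfrac{m_{k+1}}2\mathbb E\Delta(z_{k+1},z_k).
$$

The left side of (6) is the sum of the left sides of (7) plus $\sum_{k=1}^ta_k\mathbb E\langle e_k,z_k-z_{k+1}\rangle$. Young's inequality finishes the proof:

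$$
a_k\langle e_k,z_k-z_{k+1}\rangle\le\frac{a_k^2}{m_k}\|e_k\|_*^2+\frac{m_k}4\|z_{k+1}-z_k\|^2\le\frac{a_k^2}{m_k}\|e_k\|_*^2+\frac{m_{k+1}}2\Delta(z_{k+1},z_k).\qquad∎
$$

### 3.2 One Step-Size Rule

Let $\kappa=\max\{\mu/\mu_0,\nu/\nu_0\}$. Given $K\ge1$ and $\Lambda,\Gamma\ge0$, not both zero, define

$$
\tau(A)=\frac{2K\kappa}{1+\kappa A}+\frac{4\Lambda}{\mu_0+\mu A}+\frac{4\Gamma}{\sqrt{(\mu_0+\mu A)(\nu_0+\nu A)}},\qquad a_k=\frac1{\tau(A_{k-1})}. \tag{8}
$$

The first term limits the growth of the steps. The other two will make the sums on the right of (6) cancel between the players.

**Lemma 3.** The steps (8) satisfy $2K\kappa a_k\le1+\kappa A_{k-1}$ and $a_{k+1}\le(1+\frac1{2K})a_k$. In particular, (5) holds for both players if $K\ge N$. Moreover, $A_t\ge S$ whenever $t\ge\frac32\int_0^S\tau$.

*Proof.* The first inequality comes from the first term of $\tau$. By the choice of $\kappa$, each term of $(1+\kappa A)\tau(A)$ is nondecreasing in $A$. Hence

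$$
\frac{a_{k+1}}{a_k}=\frac{\tau(A_{k-1})}{\tau(A_k)}\le\frac{1+\kappa A_k}{1+\kappa A_{k-1}}\le1+\frac1{2K}.
$$

Since $\tau$ is nonincreasing, $\int_{A_{k-1}}^{A_k}\tau\ge a_k\tau(A_k)=a_k/a_{k+1}\ge\frac23$. Thus $\int_0^{A_t}\tau\ge\frac23t$, and the last claim follows from $\tau>0$. ∎

## 4 The Stochastic Algorithm for General Objectives

The method uses probability vectors $p,q,\gamma$ on $\{1,\dots,N\}$ and anchor weights $w^{\mathrm P},w^{\mathrm D}$. Superscripts P and D mark the primal and dual instances of (3). All random draws are independent.

> **Algorithm 1** (Algorithm 3 of [MDH]). Set $\hat x_{0,I}=x_0$ for all $I$, and $\hat y_0=y_0$. For $k=1,\dots,t$:
>
> 1. Compute $x_k$ by (3) with $M_k^{\mathrm P}=\sum_Ig^I(\hat x_{k-1,I},\hat y_{k-1})$ and $H^{\mathrm P}_{k-1}=\sum_I\gamma_I\Delta_{\mathcal X}(\cdot,\hat x_{k-1,I})$.
> 2. Obtain $(\hat x_{k,I})_I$ by replacing one uniformly chosen anchor with $x_k$.
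> 3. Compute $y_k$ by (3) with $M_k^{\mathrm D}=-\sum_If^I(\hat x_{k,I})$ and $H^{\mathrm D}_{k-1}=\Delta_{\mathcal Y}(\cdot,\hat y_{k-1})$.
> 4. Obtain $\hat y_k$ from $\hat y_{k-1}$ by one of two rules:
>    - (a) for block-separable $\omega_{\mathcal Y}$, copy one uniformly chosen block from $y_k$;
>    - (b) for arbitrary $\omega_{\mathcal Y}$, copy all of $y_k$ with probability $1/N$.
> 5. Draw $I\sim p$ and $J\sim q$, and set
> $$e_k^{\mathrm P}=\frac{g^I(x_k,y_k)-g^I(\hat x_{k-1,I},\hat y_{k-1})}{p_I},\qquad e_k^{\mathrm D}=-\frac{f^J(x_k)-f^J(\hat x_{k,J})}{q_J}.$$
>
> Return $(\tilde x_t,\tilde y_t)=A_t^{-1}\sum_{k=1}^ta_k(x_k,y_k)$.

In [MDH], the indices of step 5 are drawn during iteration $k+1$, which gives the same process. Their proof treats rule (a), and they propose rule (b) for nonseparable divergences. We cover both. Neither requires $\mathcal Y$ to be a product set.

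The constants of [MDH] are

$$
G_p^2=\max_I\frac{G_I^2}{p_I},\qquad G_{q,\gamma}^2=\max_I\frac{G_I^2}{q_I\gamma_I},\qquad L_{p,\gamma}^2=\max_I\frac{L_I^2}{p_I\gamma_I}.
$$

We read $0/0$ as $0$ and assume that these constants are finite and not all zero. Define

$$
\Lambda=\frac{L_{p,\gamma}}{\sqrt{w^{\mathrm P}}},\qquad\Gamma=\max\Big\{\frac{G_p}{\sqrt{w^{\mathrm D}}},\frac{G_{q,\gamma}}{\sqrt{w^{\mathrm P}}}\Big\}, \tag{9}
$$

and let $D_0=\sqrt{\mu_0/\nu_0}\,\Delta_{\mathcal X}(u,x_0)+\sqrt{\nu_0/\mu_0}\,\Delta_{\mathcal Y}(v,y_0)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $w^{\mathrm P},w^{\mathrm D}\in(0,\frac1{2N}]$. Run Algorithm 1 with the steps (8), using $K=N$ and (9). For any $u\in\mathcal X$, $v\in\mathcal Y$ and $\varepsilon>0$, put $S=\sqrt{\mu_0\nu_0}\,D_0/\varepsilon$. Then

$$
\mathbb E\operatorname{Gap}^{u,v}(\tilde x_t,\tilde y_t)\le\varepsilon\qquad\text{for every positive integer } t\ge\frac32\int_0^S\tau(A)\,dA.
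$$

With $\ell_\varepsilon=\ln(1+\kappa S)$, this threshold is at most a universal constant times the following.

| Case | Iteration complexity |
|---|---|
| $\mu>0,\ \nu>0$ | $\Big(N+\dfrac\Lambda\mu+\dfrac\Gamma{\sqrt{\mu\nu}}\Big)\ell_\varepsilon$ |
| $\mu>0,\ \nu=0$ | $\Big(N+\dfrac\Lambda\mu\Big)\ell_\varepsilon+\Gamma\sqrt{\dfrac{\sqrt{\mu_0/\nu_0}\,D_0}{\mu\varepsilon}}$ |
| $\mu=0,\ \nu>0$ | $N\ell_\varepsilon+\dfrac{\Lambda\sqrt{\nu_0/\mu_0}\,D_0}\varepsilon+\Gamma\sqrt{\dfrac{\sqrt{\nu_0/\mu_0}\,D_0}{\nu\varepsilon}}$ |
| $\mu=0,\ \nu=0$ | $\dfrac{(\Lambda\sqrt{\nu_0/\mu_0}+\Gamma)D_0}\varepsilon$ |

**Remark 1.** To recover Theorem 2 of [MDH], take $w^{\mathrm P}=1/(2N^2)$ in the second row, $w^{\mathrm D}=1/(2N^2)$ in the third, and all other weights equal to $1/(2N)$. This gives their four bounds with some nonnegative terms removed. They write the logarithm as $\ln(1/\varepsilon)$, suppressing the problem data inside it.

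Taking $w^{\mathrm P}=w^{\mathrm D}=1/(2N)$ instead gives, in every row,

$$
\Lambda=\sqrt{2N}\,L_{p,\gamma},\qquad\Gamma=\sqrt{2N}\max\{G_p,G_{q,\gamma}\}.
$$

This saves a factor $\sqrt N$ in their terms $NL_{p,\gamma}$ and $NG_{q,\gamma}$ (second row) and $NG_p$ (third row).

We first bound the weighted sum of gaps and then derive the theorem.

**Proposition 1.** In the setting of Theorem 1, for every $t\ge1$,

$$
\sum_{k=1}^ta_k\,\mathbb E\operatorname{Gap}^{u,v}(x_k,y_k)\le\mu_0\Delta_{\mathcal X}(u,x_0)+\nu_0\Delta_{\mathcal Y}(v,y_0)=\sqrt{\mu_0\nu_0}\,D_0.
$$

*Proof.* **1. Reducing to regret.** Convexity of $\langle y_k,f(\cdot)\rangle$ gives

$$
\operatorname{Gap}^{u,v}(x_k,y_k)\le\big[\langle\nabla f(x_k)^\top y_k,x_k-u\rangle+\phi(x_k)-\phi(u)\big]+\big[\langle-f(x_k),y_k-v\rangle+\psi(y_k)-\psi(v)\big].
$$

Given everything before step 5 of iteration $k$, the vectors $M_k^{\mathrm P}+e_k^{\mathrm P}$ and $M_k^{\mathrm D}+e_k^{\mathrm D}$ have means $\nabla f(x_k)^\top y_k$ and $-f(x_k)$. So the weighted sum of expected gaps is at most the sum of the two players' left sides in (6).

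Each primal anchor is refreshed with probability $1/N$, independently of the past. So is each block of $\hat y$ under rule (a), and $\hat y$ itself under rule (b). Thus both tables satisfy (4), and Lemma 3 gives (5). By Lemma 2, it remains to show that

$$
\sum_{k=1}^t\Big(\frac{a_k^2}{m_k^{\mathrm P}}\mathbb E\|e_k^{\mathrm P}\|_*^2+\frac{a_k^2}{m_k^{\mathrm D}}\mathbb E\|e_k^{\mathrm D}\|_*^2\Big)\le\sum_{k=1}^t\big(m_k^{\mathrm P}C_k^{\mathrm P}+m_k^{\mathrm D}C_k^{\mathrm D}\big). \tag{10}
$$

**2. Bounding the corrections.** By (2), and because $\hat x_{k,I}\in\{x_k,\hat x_{k-1,I}\}$,

$$
\begin{aligned}
\mathbb E\|e_k^{\mathrm P}\|_*^2&\le\sum_I\frac2{p_I}\,\mathbb E\Big[L_I^2\|x_k-\hat x_{k-1,I}\|^2+G_I^2\|y_{k,I}-\hat y_{k-1,I}\|_2^2\Big],\\
\mathbb E\|e_k^{\mathrm D}\|_*^2&\le\sum_I\frac{G_I^2}{q_I}\,\mathbb E\|x_k-\hat x_{k-1,I}\|^2.
\end{aligned}\tag{11}
$$

Strong convexity of the generators gives

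$$
\sum_I\gamma_I\mathbb E\|x_k-\hat x_{k-1,I}\|^2\le\frac{2C_k^{\mathrm P}}{w^{\mathrm P}},\qquad\mathbb E\|y_k-\hat y_{k-1}\|_2^2\le\frac{2C_k^{\mathrm D}}{w^{\mathrm D}}.
$$

Hence, by (9),

$$
\mathbb E\|e_k^{\mathrm P}\|_*^2\le4\Lambda^2C_k^{\mathrm P}+4\Gamma^2C_k^{\mathrm D},\qquad\mathbb E\|e_k^{\mathrm D}\|_*^2\le4\Gamma^2C_k^{\mathrm P}. \tag{12}
$$

**3. Cancelling.** Put $\theta=2a_k\Lambda/m_k^{\mathrm P}$ and $\eta=2a_k\Gamma/\sqrt{m_k^{\mathrm P}m_k^{\mathrm D}}$. These are the last two terms of $a_k\tau(A_{k-1})=1$, so $\theta^2+\eta^2\le1$. By (12), the $k$-th term on the left of (10) is at most $(\theta^2+\eta^2)m_k^{\mathrm P}C_k^{\mathrm P}+\eta^2m_k^{\mathrm D}C_k^{\mathrm D}$. This proves (10). ∎

*Proof of Theorem 1.* The gap is convex in $(x,y)$, so Proposition 1 gives $\mathbb E\operatorname{Gap}^{u,v}(\tilde x_t,\tilde y_t)\le\varepsilon S/A_t$. Lemma 3 gives $A_t\ge S$.

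For the table, the first term of $\tau$ integrates to $2N\ell_\varepsilon$. For the others, bound $\mu_0+\mu A$ below by $\mu_0$, by $\mu A$, or by $\mu(A+1/\kappa)$, and do the same for $\nu_0+\nu A$. Omitting entries with a zero denominator, we get

$$
\int_0^S\frac{dA}{\mu_0+\mu A}\le\min\Big\{\frac{\ell_\varepsilon}\mu,\frac S{\mu_0}\Big\},
$$

$$
\int_0^S\frac{dA}{\sqrt{(\mu_0+\mu A)(\nu_0+\nu A)}}\le\min\Big\{\frac{\ell_\varepsilon}{\sqrt{\mu\nu}},\ 2\sqrt{\frac S{\mu\nu_0}},\ 2\sqrt{\frac S{\mu_0\nu}},\ \frac S{\sqrt{\mu_0\nu_0}}\Big\}.
$$

Substituting the value of $S$ yields the four rows. ∎

**Remark 2.** For $\Lambda,\Gamma>0$, the steps also have the growth orders listed in [MDH].

- In the first row, $1/\tau(A)\le\alpha A+O(1)$ with $1/\alpha=2N+4\Lambda/\mu+4\Gamma/\sqrt{\mu\nu}$, so $a_k=O((1+\alpha)^k)$.
- In the second, $1/\tau(A)=O(\sqrt{1+A})$, so $a_k=O(k)$.
- In the last two, $a_k\le\mu_0/(4\Lambda)$.

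## 5 Deterministic, Non-Uniform and Dual-Separable Variants

The proof of Proposition 1 used three facts: unbiasedness, inequality (6) for each player, and the bounds (12). The two bounds in (12) were needed only after summation with weights $a_k^2/m_k^{\mathrm P}$ and $a_k^2/m_k^{\mathrm D}$, respectively. We now check these facts for the other four algorithms of [MDH], which are defined with their constants in the subsections below. Unbiasedness is immediate in each case.

**Theorem 2.** With the steps (8) and the following parameters, each method satisfies the conclusion of Theorem 1, with $K$ in place of $N$ in the complexity table.

| Method | $\Lambda$ | $\Gamma$ | $K$ |
|---|---|---|---|
| Full vector | $\sqrt2L$ | $\sqrt2G$ | $1$ |
| Non-uniform replacement | $6L_{p,r}$ | $6\max\{G_{p,s},G_{q,r}\}$ | $2/\min_I\min\{r_I,s_I\}$ |
| Separable, historical regularization | $\sqrt{2N}L_{p,\gamma}$ | $\sqrt{2N}G_p$ | $2N$ |
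| Separable, non-uniform replacement | $6L_{p,r}$ | $\sqrt{2N}G_p$ | $2/\min_Ir_I$ |

The three subsections prove the theorem. Note that $w=0$ gives $\mathbb E\|z_k-z_{k-1}\|^2\le4C_k$.

### 5.1 Full Vector Updates

Write $g(x,y)=\nabla f(x)^\top y$, and let $L,G$ satisfy $\|g(x,y)-g(x',y')\|_*\le L\|x-x'\|+G\|y-y'\|$ on $\mathcal X\times\mathcal Y$. The method is (3) with $w^{\mathrm P}=w^{\mathrm D}=0$ and

$$
M_k^{\mathrm P}=g(x_{k-1},y_{k-1}),\qquad e_k^{\mathrm P}=g(x_k,y_k)-M_k^{\mathrm P},\qquad M_k^{\mathrm D}=-f(x_k),\qquad e_k^{\mathrm D}=0.
$$

Then $\|e_k^{\mathrm P}\|_*^2\le8L^2C_k^{\mathrm P}+8G^2C_k^{\mathrm D}$, which is (12).

### 5.2 Non-Uniform Block Replacement Probabilities

In Algorithm 1, set $w^{\mathrm P}=w^{\mathrm D}=0$. Draw the anchor in step 2 from a positive distribution $r$ and the block in rule (a) from a positive distribution $s$. No separability is needed. Define

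$$
L_{p,r}^2=\sum_I\frac{L_I^2}{p_Ir_I^2},\qquad G_{q,r}^2=\sum_I\frac{G_I^2}{q_Ir_I^2},\qquad G_{p,s}^2=\max_I\frac{G_I^2}{p_Is_I^2}.
$$

Let $\rho_k$ be either $a_k^2/m_k^{\mathrm P}$ or $a_k^2/m_k^{\mathrm D}$. Fix $I$, and put

$$
U^2=\sum_{k=1}^t\rho_k\mathbb E\|x_k-\hat x_{k-1,I}\|^2,\qquad V^2=\sum_{k=1}^t\rho_k\mathbb E\|x_k-x_{k-1}\|^2.
$$

We have $\hat x_{0,I}=x_0$ and $\mathbb E\|x_k-\hat x_{k,I}\|^2=(1-r_I)\mathbb E\|x_k-\hat x_{k-1,I}\|^2$. Lemma 3 gives $\sqrt{\rho_{k+1}/\rho_k}\le1+r_I/4$. Splitting $x_k-\hat x_{k-1,I}$ at $x_{k-1}$ and applying Minkowski's inequality yields

$$
U\le V+(1+r_I/4)\sqrt{1-r_I}\;U\le V+(1-r_I/4)U.
$$

So $U^2\le16V^2/r_I^2$. The same argument applies to block $I$ of $y$, with $s_I$ and $\|\cdot\|_2$. Inserting both bounds into (11) gives the summed form of (12), since $2\cdot16\cdot4\le4\cdot6^2$. This argument replaces the geometric-sum estimate of Diakonikolas (2025, Lemma 2) used in [MDH].

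### 5.3 Dual-Separable Problems

Suppose that $\mathcal Y$, $\psi$ and $\omega_{\mathcal Y}$ all split over the blocks. Take $M_k^{\mathrm D}=-f(x_k)$ and $e_k^{\mathrm D}=0$. Use rule (a) with a uniform block, and replace step 3 by

$$
y_k=\operatorname*{arg\,min}_{y\in\mathcal Y}\big\{a_k(\psi(y)-\langle y,f(x_k)\rangle)+\beta_k\Delta_{\mathcal Y}(y,\hat y_{k-1})\big\},\qquad\beta_k=\frac{m_k^{\mathrm D}-(N-1)\nu a_k}N.
$$

This is the block update of [MDH, Lemma 7]. Their dual iterate is our $\hat y_k$, and our $y_k$ collects all its possible block updates. Only two blocks of $y_k$ need to be computed per iteration. The output is $(x_k,y_k)$ with probability $a_k/A_t$, so its expected gap is the weighted average of the expected gaps.

Since $K\ge2N$, Lemma 3 gives $\nu a_k\le m_k^{\mathrm D}/(2N)$, and hence $\beta_k\ge m_k^{\mathrm D}/(2N)$. Redefine $C_k^{\mathrm D}=\frac1{2N}\mathbb E\Delta_{\mathcal Y}(y_k,\hat y_{k-1})$. By Lemma 1 and (4),

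$$
\begin{aligned}
a_k\mathbb E\big[\langle f(x_k),v-y_k\rangle+\psi(y_k)-\psi(v)\big]&\le\beta_kh_{k-1}-(\beta_k+\nu a_k)d_k-m_k^{\mathrm D}C_k^{\mathrm D}\\
&=m_k^{\mathrm D}h_{k-1}-(m_k^{\mathrm D}+\nu a_k)h_k-m_k^{\mathrm D}C_k^{\mathrm D}.
\end{aligned}
$$

As $m_k^{\mathrm D}+\nu a_k\ge m_{k+1}^{\mathrm D}$, summing proves (6) for the dual player.

In the first line of (11), the $y$-terms total at most $8NG_p^2C_k^{\mathrm D}=4\Gamma^2C_k^{\mathrm D}$. The $x$-terms are bounded as in Section 4 for historical regularization ($w^{\mathrm P}=1/(2N)$, uniform anchor), and as in Section 5.2 for non-uniform replacement ($w^{\mathrm P}=0$, anchor drawn from $r$). This gives the summed form of (12) and completes the proof of Theorem 2. ∎

## 6 Discussion

### 6.1 Comparison with the Original Analysis

| Task | [MDH] | This paper |
|---|---|---|
| Primal and dual estimates | Derived separately, each with its own terminal estimate | Lemma 2, with $z_{t+1}:=u$ |
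| Anchors | Geometric expansion, exchange of sums, series conditions | One substitution of (4) |
| Steps and weights | Four constructions, two of them with two phases | Formula (8), with the same weights allowed in all cases |
| Complexity | Growth of $A_t$ estimated in each case | One integral |

Theorem 1 implies Theorem 2 of [MDH] in full, and our Theorem 2 implies their Theorem 3, whose hypothesis $r_I,s_I\ge1/(2N)$ gives $K\le4N$. Their remaining theorems are recovered with the following qualifications.

- Their Theorem 5 follows under the same lower bound on $r_I$, which its statement does not repeat.
- Compared with their Theorem 4, we have an extra term $N\ell_\varepsilon$ when $\mu=0<\nu$.
- Compared with their Theorem 1, we have an extra term $\ell_\varepsilon$ and different problem data inside the logarithm.

### 6.2 Conclusion

Historical regularization can be analyzed through the refresh identity and a limit on how fast the steps grow. Anchor weights of order $1/N$ then suffice in every convexity regime. Like the theorems of [MDH], our bounds concern the expected gap at fixed comparison points. We have not treated the expected supremum of the gap, which they discuss informally.
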